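# THE EXACT COMMUNICATION COST OF A SPATIALLY DEPENDENT SUP NORM NORMALISATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian regression over a Hölder ball of any smoothness, with a random design whose density is continuous and positive. The sample is split between machines, each of which sends $b$ bits. We assume that every machine has polynomially many points per bandwidth, but polynomially too few to reach the target accuracy alone. For a spatially dependent normalisation with a fixed continuous shape, we find the exact asymptotic budget needed to attain it in sup norm. Above this budget a protocol without interaction succeeds. Below it every sequential protocol fails, in the worst case, with probability tending to one. This gives a necessary and sufficient condition on $b$ for the sharp bound of Gaïffas to remain attainable. For small budgets, down to one bit per machine, the sharp constant is the value of an optimal recovery problem with a bound on the supremum of the Fourier transform.

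## 1. INTRODUCTION

Let $n$ independent copies of $(X,Y)$ be drawn from the model
$$Y=f(X)+\sigma\xi,\tag{1.1}$$
where $X$ has density $\mu$ on $[0,1]$ and $\xi$ is standard Gaussian and independent of $X$. For $f$ in a Hölder ball of smoothness $s$, Gaïffas (2007) identifies the best uniform error bound as $Pr_{n,\mu}(x)$, where $P$ is an optimal recovery constant and
$$r_{n,\mu}(x):=\Big(\frac{\log n}{n\mu(x)}\Big)^{s/(2s+1)}.$$
He also proves that this bound cannot be lowered on any fixed interval. Thus the accuracy at $x$ is governed by the amount of data near $x$ alone.

These results suppose that the whole sample is available in one place. We determine how far they extend when it is not. Let $n=Mm$, and let each of $M$ machines hold $m$ observations. In a *sequential protocol*, machine $i$ publishes $Z_i\in\{0,1\}^b$. This message is a function of its data, of $Z_1,\dots,Z_{i-1}$, and of a shared random variable $U$ independent of the data. The estimator $\hat f_n(x)$ is a measurable function of $(x,U,Z_1,\dots,Z_M)$. The protocol is *simultaneous* if no message depends on the earlier ones. The integers $m$ and $b\ge1$ may depend on $n$.

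For a class $\Sigma$ and a normalisation $\rho_n(\cdot)>0$, consider
$$\sup_{f\in\Sigma}\mathbb P_f\Big\{\sup_{x\in[0,1]}\rho_n(x)^{-1}|\hat f_n(x)-f(x)|>1\Big\}.\tag{1.2}$$
We call $\rho_n$ *attainable* if (1.2) tends to $0$ for some sequence of simultaneous protocols. We call it *out of reach* if (1.2) tends to $1$ for every sequence of sequential protocols. Under the two assumptions below, a single integral separates these cases.

## 2. RESULTS

Let $k$ be the largest integer smaller than $s>0$. We write $\Sigma(s,L;I)$ for the set of functions on an interval $I$ with $|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{s-k}$. We take $\Sigma:=\Sigma(s,L;[0,1])\cap\{\|f\|_\infty\le Q\}$, with $L,Q>0$ fixed. The normalisations under study are
$$\rho_n(x)=L\,\big(h_n\,g(x)\big)^s,\tag{2.1}$$
where $h_n>0$ and $g$ is a fixed continuous positive function on $[0,1]$. Protocols may depend on $s,L,\sigma,\mu$ and $\rho_n$.

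**Assumption D.** The density $\mu$ is continuous and positive on $[0,1]$.

**Assumption S.** For some $\nu>0$ and all large $n$, $\;mh_n\ge n^{\nu}$ and $mh_n^{2s+1}\le n^{-\nu}$.

Assumption S implies $\log(1/h_n)\asymp\log n$.

Let $\mathcal V$ be the set of compactly supported $\psi\in\Sigma(s,1;\mathbb R)$ with $\psi(0)=1$, and put $\hat\psi(\omega)=\int\psi(x)e^{-i\omega x}dx$. For measurable $\lambda:\mathbb R\to[0,1]$, put $\|\psi\|_\lambda^2:=\frac1{2\pi}\int\lambda|\hat\psi|^2$. With $H(\lambda):=-\log(1-\lambda)$, we define
$$R(t):=\inf\Big\{\frac1{2\pi}\int H(\lambda(\omega))\,d\omega\;:\;\|\psi\|_\lambda^2\ge t\ \text{ for all }\psi\in\mathcal V\Big\},\tag{2.2}$$
where $\inf\emptyset=+\infty$. The *cost* of the normalisation (2.1) is
$$\mathcal C_n:=\int_0^1\frac{R(t_n(x))}{h_n\,g(x)}\,dx,\qquad t_n(x):=\frac{\tau_n}{\mu(x)g(x)^{2s+1}},\qquad \tau_n:=\frac{2\sigma^2\log(1/h_n)}{nL^2h_n^{2s+1}}.\tag{2.3}$$
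The *budget* is
$$\gamma(b):=\sup\ \mathbb E\big|\mathbb E[\xi\mid Z]\big|^2,\tag{2.4}$$
where $\xi$ is a standard Gaussian vector of any dimension and $Z$ is a function of $\xi$ with at most $2^b$ values. We have $\gamma(1)=2/\pi$, and $\gamma(b)\sim 2b\log2$ as $b\to\infty$ (see section 3).

**Theorem 1** (Upper bound). *Under assumptions D and S, if $\limsup_n\mathcal C_n/\gamma(b)\le1$, then $(1+\varepsilon)\rho_n$ is attainable for every $\varepsilon>0$.*

**Theorem 2** (Lower bound). *Under assumptions D and S, if $\liminf_n\mathcal C_n/\gamma(b)\ge1$, then $(1-\varepsilon)\rho_n$ is out of reach for every $\varepsilon\in(0,1)$. This remains true if all the design points are revealed to the machines and to the estimator.*

Let $\varphi_s$ maximise $\varphi(0)$ over $\varphi\in\Sigma(s,1;\mathbb R)$ with $\|\varphi\|_2\le1$. The constant of Gaïffas is
$$P=\sigma^{2s/(2s+1)}L^{1/(2s+1)}\varphi_s(0)\Big(\frac2{2s+1}\Big)^{s/(2s+1)}.$$
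We put $t_*:=\varphi_s(0)^{-(2s+1)/s}$.

**Corollary 1.** *Suppose that assumption D holds and that $n^{1/(2s+1)+\nu}\le m\le n^{1-\nu}$ for some $\nu>0$. For $c>1$, let*
$$b_n(c):=\frac{R\big(t_*c^{-(2s+1)/s}\big)}{2\log2}\int_0^1\Big(\frac{L}{cPr_{n,\mu}(x)}\Big)^{1/s}dx .$$
*Then $cPr_{n,\mu}$ is attainable if $\liminf b/b_n(c)>1$, and out of reach if $\limsup b/b_n(c)<1$. It is attainable for every $c>1$ if and only if $b\,(\log n/n)^{1/(2s+1)}\to\infty$.*

For smaller budgets, $\varphi_s(0)$ is replaced by
$$E_s:=\sup\big\{\psi(0):\ \psi\in\Sigma(s,1;\mathbb R)\text{ compactly supported},\ \|\hat\psi\|_\infty\le1\big\}.\tag{2.5}$$

**Corollary 2.** *Let $b=o((n/\log n)^{1/(2s+1)})$. Suppose that assumptions D and S hold with $h_n=(\log(nb)/(n\gamma(b)))^{1/(2s+2)}$. For a continuous positive function $a$, the normalisation*
$$\sigma^{s/(s+1)}L^{1/(s+1)}E_s\Big(\frac{\log(nb)}{(s+1)\,n\,\gamma(b)\,a(x)\,\mu(x)}\Big)^{s/(2s+2)}\tag{2.6}$$
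*is attainable if $\int_0^1a<1$, and out of reach if $\int_0^1a>1$.*

For instance, corollary 2 applies for every $s>0$ to $\sqrt n$ machines sending one bit each.

## 3. DISCUSSION

**Literature.** Without communication constraints, exact sup norm constants were found by Korostelev (1993) and Donoho (1994), and for random design by Bertin (2004) and Gaïffas (2007).

In the distributed problem, Zhu and Lafferty (2018b) and Cai and Wei (2022) obtain $L^2$ rates in white noise, including the exponent $s/(2s+2)$. Szabó and van Zanten (2020) treat random design regression in $L^2$ and in sup norm, up to logarithmic factors. Zhu and Lafferty (2018a) obtain exact $L^2$ constants when a single encoder sees all the data. We know of no earlier exact minimax constant for distributed estimation in sup norm.

Several of our tools have precedents:

- Trace bounds for the Fisher information of a message appear in Barnes, Han and Özgür (2020). Acharya et al. (2023) give related likelihood ratio bounds for interactive protocols.
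- The use of Gaussian rate-distortion codes by many weak observers is familiar from the CEO problem, see Oohama (1998).
- For the factor $2/\pi$ in one-bit mean estimation, see Kipnis and Duchi (2022).
- Lemma 2 below is a variant of the localisation and refinement scheme of Cai and Wei (2024).

**Optimal recovery.** By Leonov (1997), $\varphi_s$ is compactly supported. After rescaling, $t_*$ is therefore the minimum of $\|\psi\|_2^2$ over $\psi\in\Sigma(s,1;\mathbb R)$ with $\psi(0)=1$, and it is attained at some $\psi_*\in\mathcal V$. The same rescaling gives
$$\kappa:=\sup_{\psi\in\mathcal V}\|\hat\psi\|_\infty^{-2}=E_s^{(2s+2)/s}.$$
For $u\ge0$, let
$$F(u):=\sup_{0\le\lambda<1}\{\lambda u-H(\lambda)\}=(u-1-\log u)\mathbf 1_{u>1}.$$
This function is convex, nondecreasing and $1$-Lipschitz. The following lemma, proved in section 5, shows that (2.2) interpolates between (2.5) and the classical problem.

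**Lemma 1.** *For $t\ge0$,*
$$R(t)=\sup_{\zeta>0,\ \psi\in\mathcal V}\Big\{\zeta t-\frac1{2\pi}\int F(\zeta|\hat\psi|^2)\Big\}.\tag{3.1}$$
*The function $R$ is convex and nondecreasing. It is finite and continuous on $[0,t_*)$, tends to $+\infty$ at $t_*$, and is infinite on $[t_*,\infty)$. Moreover $R(t)\ge\kappa t$, and $R(t)/t\to\kappa\in(0,\infty)$ as $t\downarrow0$.*

We have no closed form for $R$ or $E_s$. For $s=1$, the function $(1-|x|)_+$ gives $E_1\ge1$. Averaging against the triangular kernel of half-width $w$, whose Fourier transform is nonnegative, gives $\psi(0)\le w/3+\|\hat\psi\|_\infty/w$. Hence $1\le E_1\le2/\sqrt3$.

**The budget.** Let $\xi,Z$ be as in (2.4), and let $J$ be the covariance matrix of $\mathbb E[\xi|Z]$. The average conditional covariance of $\xi$ is $\mathrm{Id}-J$. Gaussian laws maximise entropy for a given covariance, and $\log\det$ is concave. So the mutual information of $\xi$ and $Z$ is at least $-\frac12\log\det(\mathrm{Id}-J)$, and
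$$\operatorname{tr}J\le\operatorname{tr}H(J)\le2b\log2.\tag{3.2}$$
In particular $\gamma(b)\le 2b\log 2$. Taking for $Z$ the index of the largest of $2^b$ coordinates gives $\gamma(b)\ge(\mathbb E\max_{j\le 2^b}\xi_j)^2\sim2b\log2$.

When $b=1$, the two conditional means are collinear, so the problem is one-dimensional. The best quantiser is then the sign (Max, 1960), which gives $\gamma(1)=2/\pi$.

**About the corollaries.** For $\rho_n=cPr_{n,\mu}$, take $h_n=(\log n/n)^{1/(2s+1)}$. Then $t_n(x)$ does not depend on $x$ and tends to $t_*c^{-(2s+1)/s}$, so $\mathcal C_n\sim2b_n(c)\log2$. Corollary 1 follows by applying the theorems at values close to $c$. Its last assertion uses $R(t_*-)=\infty$ and theorem 2 along subsequences.

In corollary 2, we have $\tau_n\asymp bh_n\to0$ and $\log(1/h_n)\sim\log(nb)/(2s+2)$. Replacing $R(t)$ by $\kappa t$ in (2.3) gives $\mathcal C_n\sim\gamma(b)\int a$, and the corollary follows.

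**About theorem 1.** The formula for $\mathcal C_n$ has a simple reading. To keep a fraction $\lambda$ of the information in one local Fourier coefficient, a machine must spend $H(\lambda)/(2\log2)$ bits. Problem (2.2) asks for the cheapest filter that leaves every bump of $\mathcal V$ detectable. No interaction is needed because, once a local polynomial is removed, the coefficients are small compared with the noise of one machine.

**About theorem 2.** In (2.6), $a$ is the density with which bits are spread over $[0,1]$. If $\int a=1$ and $I$ is a proper closed subinterval, we can increase $a$ by a constant factor on $I$ and decrease it elsewhere. So none of these normalisations is optimal on subintervals in the sense of Gaïffas.

The choice $a\propto1/\mu$ gives the unweighted sup norm. Its sharp bound depends on the harmonic mean $(\int1/\mu)^{-1}$, whereas that of Bertin (2004) depends on $\inf\mu$.

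**About assumption S.** We make no claim outside this range. In particular, the rates themselves change when the local samples are sparse, see Yuan, Guo and Huang (2025).

**Adaptation.** The protocol of theorem 1 does not see the design points of other machines. Unlike the estimator of Gaïffas, it uses $\mu$, through finitely many local bounds. We do not study adaptation here. Theorem 2 holds a fortiori when $\mu$ is unknown.

## 4. CONSTRUCTION OF A PROTOCOL

Fix $\beta>1$ with $\beta^s<1+\varepsilon$, and then $\eta>0$ small in terms of $s,\beta,\varepsilon$. The constants in $O(\eta)$ depend on $s$ only.

By lemma 1, the hypothesis of theorem 1 implies $\tau_n=O(1)$ and $b\gtrsim\tau_n/h_n$. It is enough to argue along subsequences. We therefore assume that $\tau_n\to\tau\in[0,\infty)$, and that $b$ is constant or tends to infinity.

Divide $[0,1]$ into finitely many intervals $I$ on which $\mu$ and $g$ vary by a factor at most $1+\eta$. Put $h_I:=\beta h_n\inf_Ig$, $\mu_I:=(1-\eta)\inf_I\mu$, $u_I:=\inf_It_n$, and
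$$N_I:=\frac{|I|}{h_I},\qquad\delta_I^2:=\frac{m\mu_IL^2h_I^{2s+1}}{\sigma^2},\qquad t_I:=\frac{2\log(1/h_n)}{M\delta_I^2}.\tag{4.1}$$
For small $\eta$ we have
$$t_I\le u_I/\beta,\qquad\sum_IN_IR(u_I)\le(1+\eta)\,\mathcal C_n/\beta.\tag{4.2}$$
Moreover,
$$\delta_I^2=O(n^{-\nu}),\qquad t_I\asymp u_I\asymp\tau_n,\qquad\delta_I^{-2}\log n\asymp M\tau_n.\tag{4.3}$$
We rescale $I$ to $[0,N_I]$ and divide the responses by $Lh_I^s$. The regression function becomes $\tilde f\in\Sigma(s,1;[0,N_I])$, and it suffices to estimate it within $1+2\eta$.

**Local white noise.** Cut $[0,N_I]$ into equal bins of length of order $1/\log n$. On each bin, machine $i$ fits a polynomial of degree $k$ by least squares. Given the design, the coefficients in an orthonormal basis of $L^2$ are Gaussian.

If their covariance is at most $\delta_I^{-2}\mathrm{Id}$, the machine adds independent Gaussian noise to obtain equality. Otherwise it sends an arbitrary message. It also generates white noise on the orthogonal complement of the piecewise polynomials. In this way it obtains
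$$W_i(p)=\delta_I\langle f_i,p\rangle+\Xi_i(p),\qquad p\in L^2[0,N_I].\tag{4.4}$$
Here the $\Xi_i$ are independent standard white noises, and $f_i$ is the least squares fit to the noiseless values of $\tilde f$.

**Coarse messages.**

**Lemma 2.** *Let $v\ge\log^4n$ machines hold independent $N(\vartheta_i,1)$ variables, where $|\vartheta_i-\vartheta|\le\Delta\le1/100$ and $|\vartheta|\le n$. For large $n$, there is a simultaneous one-bit protocol such that, with probability at least $1-n^{-3}$,*
$$|\hat\vartheta-\vartheta|\le C(\Delta+|S_1|+|S_2|).$$
*Here $C$ is absolute, and $S_1,S_2$ are independent averages of $\lfloor v/4\rfloor$ independent centred variables bounded by $2$.*

We apply this lemma to $W_i(p)$, with $v:=\lceil\eta'\delta_I^{-2}\log n\rceil$, for the $k+1$ orthonormal Legendre polynomials $p$ of every interval $[j,j+1]\subset[0,N_I]$ with $j$ an integer. Division by $\delta_I$ gives estimates of the *coarse coefficients* $\langle\tilde f,p\rangle$.

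By (4.3), each coefficient needs $O(\eta'M)$ machines, and the total number of bits is $O(\eta'M\tau_n/h_n)=O(\eta'Mb)$. We fix $\eta'$ so small that these tasks, assigned cyclically, use at most half the capacity of $\lfloor\eta M\rfloor$ reserved machines and never repeat a machine within a task.

Put $B_0:=C_0/\sqrt{\eta'}$ and $B:=C_1(1+B_0)+1$. The absolute constant $C_0$ and the constant $C_1=C_1(s)$ are specified in section 5.

**Windows and weights.**

**Lemma 3.** *Let $0<u<t_*$, $\eta\in(0,1)$ and $B>0$. For every sufficiently large integer $A$ and every $T>2A$, there are a finite orthonormal system $(e_l)$ in $L^2[0,T]$ and weights $\lambda_l\in(0,1)$ such that:*

1. *$\sum_lH(\lambda_l)\le(1+\eta)TR(u)$;*
2. *if $\psi\in\Sigma(s,1;[0,T])$, $\|\psi\|_\infty\le B$ and $\sum_l\lambda_l\langle\psi,e_l\rangle^2\le(1-\eta)u$, then $|\psi|\le1+\eta$ on $[A,T-A]$.*

If $\tau>0$, we use lemma 3 with $u=(1-\eta)\lim u_I$. If $\tau=0$, we use it with a fixed $u$ such that $R(u)\le(1+\eta)\kappa u$, and multiply the weights by $u_I/u$.

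In both cases, for large $n$, we have $\lambda_l\asymp\tau_n$ and property 2 holds with the threshold $(1-\eta)^3u_I$. Furthermore,
$$\sum_lH(\lambda_l)\le(1+\eta)TR(u_I)\ \text{ if }\tau>0,\qquad\sum_l\lambda_l\le(1+\eta)^2TR(u_I)\ \text{ if }\tau=0.\tag{4.5}$$
We take the same $A$ for all $I$, and then a fixed integer $T\ge4A/\eta$ with $(k+1)B_0/\sqrt T\le\eta$.

The *windows* are the intervals $j(T-2A)+[0,T]$, $j=0,1,\dots$, that lie in $[0,N_I]$. There are at most $(1+\eta)N_I/T$ of them, and windows of the same parity do not overlap. Their inner parts, the translates of $[A,T-A]$, cover $[0,N_I]$ except for two end zones of length at most $T$.

On a window, let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $k$. The *fine coefficients* are $c_l:=\langle\tilde f-\Pi\tilde f,e_l\rangle$. By Taylor's formula, they are bounded uniformly in $f$ and $n$. Using an additional white noise $\Xi_i'$, machine $i$ forms
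$$W_i(e_l-\Pi e_l)+\Xi_i'(\Pi e_l).\tag{4.6}$$
As $l$ and the window vary within one parity class, these variables are independent and Gaussian with variance one.

**Fine messages.** Group the windows of each parity $d$ at a time, completing the last group with pure noise. For each $l$ and each group, the variables (4.6) form a *block* $w\in\mathbb R^d$.

A *quantiser* is a map $q(\xi)=\mathbb E[\xi|Z(\xi)]$, with $\xi$ standard Gaussian in $\mathbb R^d$ and $Z$ finitely valued. Its *efficiency* is $\alpha:=\mathbb E|q(\xi)|^2/d$. To send a block, a machine publishes $Z(Ow)$, where $O$ is a fresh Haar orthogonal matrix drawn from $U$. The receiver computes $O^{\top}q(Ow)$.

Each block with index $l$ is sent by $M_l$ unreserved machines, with efficiency $\alpha_l$, as follows.

- **Case $\tau>0$.** We use the Gaussian rate-distortion theorem (Cover and Thomas, 2006, chapter 10). It states that, for large $d$, mean squared error $D$ per coordinate is achievable with any number of bits per coordinate above $\frac12\log_2(1/D)$. So for a large fixed $d$ there are quantisers with $\alpha_l\ge\lambda_l$ using at most $(1+\eta)dH(\lambda_l)/(2\log2)$ bits. Every unreserved machine sends every block.

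- **Case $\tau=0$.** If $b$ is constant, let $b_0:=b$. Otherwise fix $b_0$ with $\gamma(b_0)\ge(1-\eta)2b_0\log2$. In both cases $\lfloor b/b_0\rfloor\gamma(b_0)\ge(1-2\eta)\gamma(b)$ for large $n$. Fix $d$ and a $b_0$-bit quantiser with $d\alpha\ge(1-\eta)\gamma(b_0)$. Put $\alpha_l:=\alpha$ and $M_l:=\lceil M\lambda_l/\alpha\rceil$, and assign the blocks cyclically. By (4.3), $M_l\to\infty$ and $M_l=o(M)$.

In both cases,
$$M_l\alpha_l\ge(1-\eta)M\lambda_l.\tag{4.7}$$
The estimate $\hat c_l$ is the average of the $M_l$ received values of the relevant coordinate, divided by $\alpha_l\delta_I$.

**The estimator.** On a window, let $\mathcal F$ be the set of $\phi\in\Sigma(s,1;[0,T])$ whose coarse coefficients are within Euclidean distance $B_0$ of their estimates, and which satisfy
$$\sum_l\lambda_l\big(\langle\phi-\Pi\phi,e_l\rangle-\hat c_l\big)^2\le(1-\eta)^3u_I.\tag{4.8}$$
On the inner part, we estimate $\tilde f(x)$ by the midpoint of the interval $\{\phi(x):\phi\in\mathcal F\}$, or by $0$ if $\mathcal F$ is empty.

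We cut the end zones into a bounded number of intervals of length comparable to a small fixed constant. On each we estimate the Legendre expansion of degree $k$ by lemma 2, with the same $v$. These $O(1)$ further tasks fit on the reserved machines.

## 5. PROOF OF THEOREM 1

All the bounds in this section are uniform over $f\in\Sigma$.

**Step 1: the number of bits.** If $\tau>0$, then by (4.5) and (4.2) an unreserved machine sends at most
$$\frac{1+O(\eta)}{2\log2}\sum_IN_IR(u_I)\le\frac{1+O(\eta)}{\beta}\cdot\frac{\gamma(b)}{2\log2}\le b$$
bits. If $\tau=0$, the total number of $b_0$-bit messages is at most
$$(1+O(\eta))\frac{M}{\gamma(b_0)}\sum_IN_IR(u_I)\le\frac{1+O(\eta)}{\beta}M\lfloor b/b_0\rfloor\le(1-\eta)M\lfloor b/b_0\rfloor .$$
The cyclic assignment therefore respects the budget.

**Step 2: the design.** The expected number of points of a machine in a bin is at least of order $n^\nu/\log n$. By Bernstein's inequality and a union bound, the following holds with probability tending to one. For every machine and every bin, the empirical Gram matrix of the Legendre basis lies between $mh_I\mu_I\mathrm{Id}$ and $Cmh_I\mathrm{Id}$.

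We condition on such a design. Then (4.4) is available. Least squares reproduces Taylor polynomials, so $\max_i\|f_i-\tilde f\|_\infty=O((\log n)^{-s})$.

**Step 3: the coarse coefficients.** Lemma 2 applies with $\Delta=o(\delta_I)$ and $|\vartheta|=O(\sqrt n)$. The averages $S_1,S_2$ attached to one window form a vector of fixed dimension. Its coordinates are independent and sub-Gaussian, with variance proxy $C/v$.

A $1/2$-net of the sphere shows that its squared norm is at most $C'\log n/v$ with probability $1-O(n^{-2})$, where $C'$ is absolute. Since $v\delta_I^2\ge\eta'\log n$, a large absolute $C_0$ makes the coarse error at most $B_0$ in all windows, with probability tending to one.

The end zones involve a bounded number of coefficients, each with error $o_{\mathbb P}(1)$. The approximation error there is at most $1/2$ if the intervals are short enough. So the total error in the end zones is at most $1$ with probability tending to one.

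**Step 4: the fine coefficients.** We have $\mathbb Eq(\xi)=0$ and $\mathbb E[q(\xi)\xi^\top]=\mathbb E[q(\xi)q(\xi)^\top]$. Averaging this matrix over conjugation by $O$ gives $\alpha\,\mathrm{Id}$. For $w\sim N(\vartheta,\mathrm{Id})$ and $\vartheta\to0$, expanding the Gaussian likelihood ratio therefore gives
$$\mathbb E\,O^\top q(Ow)=\alpha\vartheta+O(|\vartheta|^2),\qquad\operatorname{Cov}\big(O^\top q(Ow)\big)=\alpha\,\mathrm{Id}+O(|\vartheta|).$$
The mean of (4.6) is $\delta_I(c_l+o(1))$.

In a fixed window, consider the independent variables $z_l:=(\lambda_l/t_I)^{1/2}(\hat c_l-c_l)$. They have mean $o(1)$. By (4.7) and (4.1), their variances are at most
$$\frac{1+o(1)}{2(1-\eta)\log(1/h_n)}.$$
By (4.3), each $z_l-\mathbb Ez_l$ is a sum of independent terms of size $O(1/(M_l\delta_I))=O(\delta_I/\log n)$. For a unit vector $e$, Bernstein's inequality gives
$$\mathbb P\{\langle e,z-\mathbb Ez\rangle>1+\eta\}\le h_n^{(1+\eta)^2(1-\eta)-o(1)}=o(h_n).$$
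We take a union bound over a finite $\eta$-net of the sphere and over the $O(1/h_n)$ windows. With probability tending to one, $\sum_l\lambda_l(\hat c_l-c_l)^2\le(1+O(\eta))t_I$ in every window. By (4.2), $\tilde f$ then satisfies (4.8).

**Step 5: conclusion.** With probability tending to one, $\tilde f\in\mathcal F$ in every window. Let $\phi,\phi'\in\mathcal F$, and put $\psi:=(\phi-\phi')/2\in\Sigma(s,1;[0,T])$.

The projection of $\psi$ onto the piecewise polynomials with unit mesh has $L^2$ norm at most $B_0$. By Taylor's formula, $\|\psi\|_\infty\le C_1(1+B_0)$ for some $C_1=C_1(s)$. Also $\|\Pi\psi\|_2\le B_0$, so
$$\|\Pi\psi\|_\infty\le(k+1)B_0/\sqrt T\le\eta.$$
By (4.8), property 2 of lemma 3 applies to $\psi-\Pi\psi$. Hence $|\psi|\le1+2\eta$ on the inner part, and the midpoint is within $1+2\eta$ of $\tilde f$.

In the original scale, the error is at most $(1+2\eta)\beta^s\rho_n(x)\le(1+\varepsilon)\rho_n(x)$. $\square$

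It remains to prove the lemmas. Fix a smooth even function $\chi$ supported in $[-1,1]$, with $\chi(0)=1$ and $\hat\chi\ge0$. Put $\chi_A:=\chi(\cdot/A)$. Then $|\chi_A|\le1$, and $\hat\chi_A/(2\pi)$ is a probability density. We use the following fact: for $A\ge A(B,\eta)$,
$$\psi\in\Sigma(s,1;[-A,A]),\ \ \|\psi\|_\infty\le B\quad\Longrightarrow\quad\chi_A\psi\in\Sigma(s,1+\eta;\mathbb R).\tag{5.1}$$
Indeed, the derivatives of $\psi$ up to order $k$ are bounded in terms of $s$ and $B$. By Leibniz's formula, the Hölder constant of $(\chi_A\psi)^{(k)}$ is then at most $1+O(A^{k-s})$.

**Proof of lemma 1.** The inequality "$\ge$" in (3.1) follows from $H(\lambda)\ge\lambda u-F(u)$.

For the converse, let $0<r<R(t)$, and let $\mathcal L$ be the set of $\lambda$ with $\frac1{2\pi}\int H(\lambda)\le r$. This set is convex and bounded in $L^2(\mathbb R)$, and it is closed by Fatou's lemma. So it is weakly compact.

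The function $\|\psi\|_\lambda^2$ is affine and weakly continuous in $\lambda$, and convex in $\psi$ on the convex set $\mathcal V$. Under these conditions the minimax theorem (Fan, 1953) gives
$$\inf_{\psi\in\mathcal V}\max_{\lambda\in\mathcal L}\|\psi\|_\lambda^2=\max_{\lambda\in\mathcal L}\inf_{\psi\in\mathcal V}\|\psi\|_\lambda^2<t.$$
Choose $\psi$ with $\max_{\mathcal L}\|\psi\|_\lambda^2<t$. By continuity, there is $\zeta$ such that $\lambda:=(1-1/(\zeta|\hat\psi|^2))_+$ satisfies $\frac1{2\pi}\int H(\lambda)=r$. This $\lambda$ attains the supremum defining $F(\zeta|\hat\psi|^2)$. The expression in (3.1) therefore equals $\zeta(t-\|\psi\|_\lambda^2)+r>r$.

This proves (3.1). It follows that $R$ is convex, nondecreasing and lower semicontinuous.

If $\|\psi_*\|_\lambda^2\ge t_*$, then $\lambda=1$ on a set of positive measure. Hence $R(t_*)=\infty$, and $R(t_*-)=\infty$ by lower semicontinuity.

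Convolution with a Schwartz kernel whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$ gives, by Taylor's formula,
$$\|\psi\|_\infty\le C+C\int_{-1}^1|\hat\psi|,\qquad\psi\in\mathcal V.\tag{5.2}$$
Let $t<t'<t_*$. Suppose that for every $j$ some $\psi_j\in\mathcal V$ has $\frac1{2\pi}\int_{-j}^j|\hat\psi_j|^2<t'$. By (5.2), a subsequence converges boundedly and locally uniformly to some $\psi\in\Sigma(s,1;\mathbb R)$ with $\psi(0)=1$. Testing against Schwartz functions with compact spectrum gives $\|\psi\|_2^2\le t'$, which contradicts $t'<t_*$. So $\lambda=(t/t')\mathbf 1_{[-j,j]}$ is admissible in (2.2) for some $j$, and $R(t)<\infty$.

Taking $\zeta=\|\hat\psi\|_\infty^{-2}$ in (3.1) gives $R(t)\ge\kappa t$. In particular $\kappa<\infty$.

Finally, let $0<\zeta_0<\lim_{t\downarrow0}R(t)/t$. For each $t\in(0,1)$, choose $(\zeta,\psi)$ for which the expression in (3.1) exceeds $\zeta_0t$. Then $\zeta\ge\zeta_0$, and convexity of $F$ gives $\frac1{2\pi}\int F(\zeta_0|\hat\psi|^2)\le\zeta_0t$. For any $\eta>0$ we have, pointwise,
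$$|\hat\psi|\le(1+\eta)\zeta_0^{-1/2}+C_{\eta,\zeta_0}F(\zeta_0|\hat\psi|^2).$$
By (5.2), $\psi$ is bounded uniformly in $t$. So (5.1) applies with an $A$ independent of $t$, and
$$\|\widehat{\chi_A\psi}\|_\infty\le(1+\eta)\zeta_0^{-1/2}+O(t).$$
Dilating $\chi_A\psi$ by the factor $(1+\eta)^{1/s}$ gives an element of $\mathcal V$. Letting $t\to0$ and then $\eta\to0$ yields $\kappa\ge\zeta_0$. $\square$

**Proof of lemma 2.** For $W\sim N(\vartheta,1)$ and $j\ge0$, the mean of $\exp(i2^{-j}W)$ has argument $2^{-j}\vartheta$ and modulus at least $e^{-1/2}$.

Each machine sends a random sign with conditional mean $\cos(2^{-j}W)$ or $\sin(2^{-j}W)$. For each of the two functions, we use $\lfloor v/4\rfloor$ machines at level $j=0$, and $\lceil\log^2n\rceil$ machines at each level $1\le j\le\lceil\log_2n\rceil$.

By Hoeffding's inequality, with probability at least $1-n^{-3}$, all these complex means are estimated within $1/10$. Each $2^{-j}\vartheta$ is then known modulo $2\pi$ within $1/5$. At the top level $|2^{-j}\vartheta|\le1$, so there is no ambiguity. Each level then removes the ambiguity at the next.

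The final error is at most a constant times the error of the complex mean at level $0$. That error is at most $2\Delta+|S_1|+|S_2|$. $\square$

**Proof of lemma 3.** Choose $\lambda$ admissible in (2.2) at $u$, with $\frac1{2\pi}\int H(\lambda)\le(1+\eta)R(u)$. By symmetrisation we may take it even. For $l\in\mathbb Z$, put $\omega_l:=2\pi l/T$ and
$$\lambda_l:=\frac1{2\pi}\int\lambda(\omega)\hat\chi_A(\omega-\omega_l)\,d\omega.$$
Poisson's formula gives $\sum_l\hat\chi_A(\omega-\omega_l)=T$. Property 1 follows by Jensen's inequality. In particular $\lambda_l<1$ and $\lambda_l\to0$.

Write $\psi(y)=T^{-1/2}\sum_l\psi_le^{i\omega_ly}$ on $[0,T]$. For $x\in[A,T-A]$, put $\phi:=\chi_A(\cdot-x)\psi$. By the Cauchy–Schwarz inequality,
$$|\hat\phi(\omega)|^2\le\frac1T\Big(\sum_l|\psi_l|\,\hat\chi_A(\omega-\omega_l)\Big)^2\le\sum_l|\psi_l|^2\hat\chi_A(\omega-\omega_l).$$
Hence $\|\phi\|_\lambda^2\le\sum_l\lambda_l|\psi_l|^2$.

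Since $\lambda_l=\lambda_{-l}$, we may pass to the real trigonometric basis. We keep the finitely many terms with $\lambda_l\ge\eta u/(2TB^2)$. The other terms contribute at most $\eta u/2$, so the hypothesis of property 2 gives $\|\phi\|_\lambda^2<u$.

If $|\psi(x)|>1+\eta$, then $\phi(x+\cdot)/\psi(x)\in\mathcal V$ by (5.1). This contradicts the admissibility of $\lambda$. $\square$

## 6. PROOF OF THEOREM 2

The messages couple distant parts of $[0,1]$, so the usual reduction to independent tests on a hypercube is not available. We use a prior with sparse bumps. We show that, along any transcript, there are many places where one more bump could have gone unnoticed. A change of measure then concludes the proof.

**Step 1: the prior.** Fix $\beta<1$ with $\beta^s>1-\varepsilon$, and then $\eta>0$ small in terms of $s$ and $\beta$. Divide $[0,1]$ as in section 4. This time put $h_I:=\beta h_n\sup_Ig$, $\mu_I:=\sup_I\mu$ and $u_I:=\sup_It_n$, and keep the definitions (4.1). Then (4.3) holds, and
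$$t_I\ge u_I/\beta,\qquad\sum_IN_IR(u_I)\ge\frac{\mathcal C_n}{\beta(1+\eta)}.\tag{6.1}$$
Along a subsequence, $\tau_n\to\tau\in[0,\infty]$. We distinguish three cases.

- **(a)** $\lim u_I\ge t_*$ for some $I$. We take $\psi_I=\psi_*$ for all $I$.
- **(b)** $\tau>0$ and $\lim u_I<t_*$ for all $I$. We take $(\zeta_I,\psi_I)$ nearly optimal in (3.1) at $\lim u_I$.
- **(c)** $\tau=0$. We take $\psi_I\in\mathcal V$ with $\zeta_I:=\|\hat\psi_I\|_\infty^{-2}$ close to $\kappa$.

In cases (b) and (c), put $F_I:=\frac1{2\pi}\int F(\zeta_I|\hat\psi_I|^2)$. By lemma 1, the choices can be made independently of $n$ so that, for large $n$,
$$\zeta_Iu_I-F_I\ge(1-\eta)R(u_I).\tag{6.2}$$
In these two cases we also have $\mathcal C_n\asymp\tau_n/h_n$ and $b=O(\mathcal C_n)$.

Choose $S$ so that each $\psi_I$ is supported in $[-S,S]$, at distance at least $(2\|\psi_I^{(k)}\|_\infty)^{1/(s-k)}$ from $\pm S$. Pack each $I$ with non-overlapping *cells* $y_j+h_I[-S,T+S]$. Take $T$ fixed and so large that the number of cells, multiplied by $T$, is at least $(1-\eta)N_I$ for large $n$. For $x\in[0,T]$, put
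$$f_{j,x}(y):=Lh_I^s\,\psi_I\Big(\frac{y-y_j}{h_I}-x\Big).$$

Under the prior, the cells are independent. Each is empty with probability $1-\eta$. Otherwise it carries $\pm f_{j,x}$, with a uniform sign and a uniform $x$. Let $f$ be the sum of the bumps.

The margins ensure the Hölder inequality between points of two different bumps, and $\|f\|_\infty\to0$. So $f\in\Sigma$ for large $n$. We measure sets of pairs $(j,x)$ by the product of counting measure and Lebesgue measure.

**Step 2: the information in one message.** Let $v_{i,j,x}\in\mathbb R^m$ be the vector of values of $f_{j,x}/\sigma$ at the design points of machine $i$. Vectors from different cells have disjoint supports.

Apply Bernstein's inequality to the numbers of points in intervals of length of order $h_n/\log n$. Since $\psi_I$ is uniformly continuous, with probability tending to one we have, uniformly in $i,j,x,x'$,
$$\delta_I^{-2}\langle v_{i,j,x},v_{i,j,x'}\rangle=\int\psi_I(y-x)\psi_I(y-x')\frac{\mu(y_j+h_Iy)}{\mu_I}\,dy+o(1).\tag{6.3}$$
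From now on we condition on such a design and on $U$.

Let $\mathbb E_i$ denote expectation given $f,Z_1,\dots,Z_{i-1}$. Under it, the noise vector $\xi_i$ of machine $i$ is standard Gaussian, and $Z_i$ is a function of $\xi_i$. Let $J_i$ be the covariance matrix of $\mathbb E_i[\xi_i|Z_i]$. In cases (b) and (c), put
$$K_i:=\sum_I\sum_{j\in I}\frac{\zeta_I}{\delta_I^2}\int_0^Tv_{i,j,x}v_{i,j,x}^\top\,dx,$$
where $j\in I$ ranges over the cells of $I$. We claim that, for every $f$ and every past,
$$\operatorname{tr}(J_iK_i)\le\gamma(b)+\sum_IN_IF_I+o(\mathcal C_n).\tag{6.4}$$

Let $\Gamma_I$ be the compression to $L^2[0,T]$ of the Fourier multiplier $\zeta_I|\hat\psi_I|^2$. The matrix $K_i$ has one block for each cell. The nonzero eigenvalues of this block are those of the integral operator whose kernel is $\zeta_I$ times (6.3). Since $\mu\le\mu_I$, this operator is at most $\Gamma_I+o(1)\mathrm{Id}$.

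In case (c), it follows that $\|K_i\|\le1+o(1)$. Then (6.4) follows from $\operatorname{tr}J_i\le\gamma(b)$.

In case (b), let $(p_r)$ be orthonormal eigenfunctions of $\Gamma_I$. Bessel's inequality gives $\sum_r|\hat p_r|^2\le T$. Together with Jensen's inequality, this yields the bound of Berezin (1972):
$$\operatorname{tr}F(\Gamma_I)\le\sum_r\frac1{2\pi}\int F(\zeta_I|\hat\psi_I|^2)|\hat p_r|^2\le TF_I.$$
Each block of $K_i$ has bounded trace, so only a bounded number of its eigenvalues exceed $1$. As $F$ is nondecreasing and Lipschitz, $\operatorname{tr}F(K_i)\le\sum_IN_IF_I+o(1/h_n)$. Von Neumann's trace inequality and (3.2) give
$$\operatorname{tr}(J_iK_i)\le\operatorname{tr}H(J_i)+\operatorname{tr}F(K_i)\le2b\log2+\sum_IN_IF_I+o(1/h_n).$$
Since $b=O(1/h_n)$, we have $2b\log2=\gamma(b)+o(1/h_n)$. This proves (6.4).

**Step 3: many bumps are poorly observed.** Adding $\pm f_{j,x}$ to $f$ multiplies the likelihood of the transcript by
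$$\Lambda_{j,x}^\pm=\prod_{i=1}^M(1+\Delta_i),\qquad\Delta_i:=\mathbb E_i\big[e^{\langle v,\xi_i\rangle-|v|^2/2}-1\,\big|\,Z_i\big],\quad v=\pm v_{i,j,x}.$$
The $\Delta_i$ are martingale differences. Let $V_{j,x}^\pm:=\sum_i\mathbb E_i\Delta_i^2$ and $V_{j,x}:=\max_\pm V_{j,x}^\pm$. Call the pair $(j,x)$ *weak* if cell $j$ is empty and
$$V_{j,x}\le2(1-\eta)\log(1/h_n).$$
With probability tending to one, in each $I$ the pairs with an empty cell have measure at least $(1-3\eta)N_I$. We claim that on this event, for large $n$,
$$\text{the weak pairs have measure at least }\eta\min_IN_I.\tag{6.5}$$

In case (a), consider the interval with $\lim u_I\ge t_*$. There, by Jensen's inequality, (6.3) and (6.1),
$$V_{j,x}\le\sum_i\big(e^{|v_{i,j,x}|^2}-1\big)\le(1+o(1))M\delta_I^2t_*\le2(\beta+o(1))\log(1/h_n).$$
This gives (6.5).

In cases (b) and (c), let $\delta:=\max_I\delta_I$ and write
$$e^{\langle v,\xi_i\rangle-|v|^2/2}-1=\langle v,\xi_i\rangle+D_j.$$
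For fixed $i$, $x$ and sign, the $D_j$ are independent and centred. Let $D_j'$ be $D_j\mathbf 1\{|\langle v,\xi_i\rangle|\le\delta\log n\}$ minus its mean. Then $|D_j'|\le C\delta^2\log^2n$ and $\mathbb E_i(D_j-D_j')^2\le e^{-c\log^2n}$.

The vector $D'$ is sub-Gaussian with variance proxy $C\delta^4\log^4n$. Its conditional mean on an event of probability $p$ therefore has squared norm at most $C\delta^4\log^4n\,\log(1/p)$. The entropy of $Z_i$ is at most $b\log2$, and $\delta$ lies between two negative powers of $n$. Hence
$$\sum_j\mathbb E_i\big(\mathbb E_i[D_j|Z_i]\big)^2\le Cb\,\delta^4\log^4n+Cne^{-c\log^2n}=o(\delta^2b).$$
We combine this with (6.4), using $(y+z)^2\le(1+\eta)y^2+(1+1/\eta)z^2$. Along every transcript,
$$\sum_I\sum_{j\in I}\frac{\zeta_I}{M\delta_I^2}\int_0^TV_{j,x}\,dx\le(1+\eta)\Big(\gamma(b)+\sum_IN_IF_I\Big)+o(\mathcal C_n).\tag{6.6}$$

Suppose that (6.5) fails. By (6.1), the left side of (6.6) is then at least
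$$(1-4\eta)(1-\eta)\sum_IN_I\zeta_It_I\ge(1+\eta)\sum_IN_I\zeta_Iu_I.$$
By (6.2) and (6.1), it follows that
$$\gamma(b)+o(\mathcal C_n)\ge\sum_IN_I(\zeta_Iu_I-F_I)\ge\frac{1-\eta}{\beta(1+\eta)}\,\mathcal C_n.$$
For small $\eta$ the last factor exceeds $1$, which contradicts the hypothesis of the theorem. This proves (6.5).

**Step 4: the likelihood ratios of weak pairs.** Fix $(j,x)$ and a sign. By Jensen's inequality, $\mathbb E_i|\Delta_i|^p\le C_p\delta^p$ for every $p\ge1$. Recall that $\delta=O(n^{-\nu/2})$ and $M\le n$. Taking $p$ large, we find that $\max_i|\Delta_i|\le\sqrt\delta$ with probability $1-o(1)$, and that
$$\mathbb E_i\Delta_i^4\le\delta\,\mathbb E_i\Delta_i^2+n^{-2}.$$

Stop the martingales $\sum\Delta_i$ and $\sum(\Delta_i^2-\mathbb E_i\Delta_i^2)$ just before the predictable sum $\sum\mathbb E_i\Delta_i^2$ exceeds $2\log n$. For a weak pair this never happens. The stopped martingales have variances at most $2\log n$ and $o(1)$ respectively.

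By Chebyshev's inequality, outside an event of probability $o(1)$ uniformly in $(j,x)$, a weak pair satisfies
$$\log\Lambda_{j,x}^\pm\ge-(\log n)^{2/3}-\frac{1+o(1)}2(V_{j,x}+1)\ge-(1-\eta/2)\log(1/h_n).$$
We now use (6.5) and Markov's inequality for the measure of the exceptional pairs. This gives $c>0$ and an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ on which
$$\big\{(j,x):\text{cell }j\text{ is empty and }\min_\pm\Lambda_{j,x}^\pm\ge h_n^{1-\eta/2}\big\}\ \text{ has measure at least }c/h_n.\tag{6.7}$$

**Step 5: conclusion.** Put $\epsilon(j,x):=-1$ if $\hat f_n(y_j+h_Ix)\ge0$, and $\epsilon(j,x):=+1$ otherwise. This sign is a function of the transcript.

Say that cell $j$ is *missed* if it carries $\epsilon(j,x)f_{j,x}$ for some $x$. At the point $y_j+h_Ix$ of a missed cell, the error is at least $Lh_I^s>(1-\varepsilon)\sup_I\rho_n$. It thus suffices to show that the event $\mathcal E$ that no cell is missed has probability tending to $0$.

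A configuration with exactly one missed cell arises in exactly one way by adding a bump to an empty cell of a configuration in $\mathcal E$, with the transcript unchanged. The ratio of the prior densities is $\eta/(2T(1-\eta))$. Therefore, by (6.7),
$$1\ge\mathbb P\{\text{exactly one cell is missed}\}=\frac{\eta}{2T(1-\eta)}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j\text{ empty}}\int_0^T\Lambda_{j,x}^{\epsilon(j,x)}\,dx\Big]\ge c'\,h_n^{-\eta/2}\,\mathbb P(\mathcal E\cap\mathcal G).$$
Hence $\mathbb P(\mathcal E)\to0$. The convergence is uniform over the protocols, the values of $U$ and the designs satisfying (6.3). The maximal probability of error is at least its average under the prior, so the theorem follows. $\square$
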